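# Analytic rules without a dependency order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm MASSA turns definite analytic inductive modal axioms into geometric rules of the labelled calculus G3K. We extend this result to *quasi-regular* axioms, which need not be analytic and whose variables may depend on each other cyclically. They include all inductive formulas and axioms for all subframe logics. On a quasi-regular input $\varphi$, our algorithm halts if and only if $K+\varphi$ is canonical, if and only if some extension of G3K by systems of relational rules captures $K+\varphi$. It then returns such rules, a first-order correspondent, and a cut-free derivation of $\varphi$. The rules are geometric when the input is analytic. Halting is undecidable. We also generate, without a stopping test, geometric rules for every elementarily determined axiom whose branches are all good. This reaches a logic with no inductive axiomatization.

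## 1. Introduction

Negri's calculus G3K [16] can be extended, without any need for cut, by rules expressing geometric frame conditions, and more generally by systems of rules [17]. Both constructions start from a first-order condition. De Domenico, Greco and Palmigiano [6] start from the modal axiom instead. Their main theorem states that, on every definite analytic inductive formula, the algorithm MASSA returns an equivalent geometric rule and a cut-free derivation of the input.

That theorem has two substantial hypotheses. *Analyticity* restricts the alternation of boxes and diamonds. Its removal is illustrated by examples in [6], and is carried out for display calculi in [7], which covers all inductive axioms. *Inductivity* requires an acyclic dependency order on the variables, and is assumed in both papers. Without it MASSA may loop, even when the input has an equivalent geometric rule.

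In the present paper we drop both hypotheses. We introduce the class of quasi-regular formulas and the algorithm UNFOLD, and prove the following (Theorem 5.6).

> For quasi-regular $\varphi$, UNFOLD halts exactly when $K+\varphi$ is captured by G3K with some set of systems of relational rules. This happens exactly when $K+\varphi$ is canonical, and exactly when it is strongly complete. On halting, UNFOLD returns finitely many such systems, a correspondent of $\varphi$, and a cut-free derivation of $\varphi$.

So no method can produce rules of this kind for more quasi-regular axioms. The main step is a converse of the canonicity theorem for inductive formulas: a strongly complete logic containing a quasi-regular formula contains one of its finite, inductive unfoldings. In particular, the logics obtained in this way have inductive axiomatizations, which the algorithm finds. A second construction (Theorem 6.1) goes beyond these logics.

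**Structure of the paper.** Section 2 fixes the calculi and the class of inputs. Section 3 describes the algorithm, and Section 4 runs it on examples. Section 5 proves termination and soundness. Section 6 gives the second construction, and Section 7 discusses related work.

## 2. Preliminaries

Logics are normal modal logics over countably many variables. A logic $L$ is *strongly complete* if every $L$-consistent set is satisfiable in a model on a frame validating $L$. It is *elementarily determined* if it is the logic of a class of frames defined by a first-order theory. A *correspondent* of $\varphi$ is a first-order sentence defining the frames that validate $\varphi$.

### 2.1 The labelled calculus G3K and systems of rules

We use G3K with the equality rules, as in [6], and without cut. Modal formulas are in negation normal form, with $\neg r$ read as $r\to\bot$ and $\top$ as $\bot\to\bot$. Sequents are pairs of sets. We always retain principal formulas in the premises, so sequents grow upwards.

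The equality rules transfer relational atoms and left-hand formulas between labels equated by the antecedent. We therefore identify such labels when applying right rules. In particular, a sequent with $u=v$ on the left and $u:r$, $v:\neg r$ on the right is derivable.

A first-order formula is *positive bounded* if it is built from $uRv$, $u=v$, $\top$, $\bot$ using $\wedge$, $\vee$, $\exists$ and $\forall v(uRv\to\cdot)$. A *frame axiom* has the form $\forall\bar x(Q\to F)$, where $Q$ is a conjunction of atoms and $F$ is positive bounded. Leaving the outermost universal subformulas $G_{ik}$ of $F$ intact, rewrite $F$ as
$$\bigvee_{i=1}^m\exists\bar y_i\Big(Q_i\wedge\bigwedge_k G_{ik}\Big),$$
where each $Q_i$ is a conjunction of atoms. The *system of rules* of the axiom [17] has the main rule
$$\frac{Q_1,Q,\Gamma\vdash\Delta\qquad\cdots\qquad Q_m,Q,\Gamma\vdash\Delta}{Q,\Gamma\vdash\Delta}\quad(\bar y_i\text{ fresh}).$$
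It also contains, recursively, the systems of the $G_{ik}$. These may be used only above the $i$-th premise, with their free variables instantiated as in that premise. If $F$ has no universal quantifier, the system is a single geometric rule.

For a set $\mathcal A$ of closed frame axioms, $\mathrm{G3K}+\mathcal A$ is the extension by their systems. We call it a *relational calculus* for the set of formulas $A$ such that it derives $\vdash x:A$. Calculi that change the logical rules are not relational in this sense.

**Theorem 2.1** ([16, 17, 18]). *$\mathrm{G3K}+\mathcal A$ derives $\vdash x:A$ if and only if $A$ is valid on all frames satisfying $\mathcal A$.*

We define when a node of a partial derivation *supports* a positive bounded formula.

- It supports an atom if the atom is in its antecedent.
- It supports $\top$ but not $\bot$, and $\wedge,\vee$ have their usual clauses.
- It supports $\exists vF$ if it supports an instance of $F$ by a label.
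- It supports a universal formula if the system of that formula may be used at the node.

Support persists upwards. By construction, every premise of the main rule of $\forall\bar x(Q\to F)$ supports the relevant instance of $F$.

### 2.2 Quasi-regular formulas

**Definition 2.2.** Divide the variables into *ordinary variables* $p$ and *guard variables* $q$. The *quasi-regular* formulas $\varphi$ are given by
$$\begin{aligned}
P&::=\top\mid\bot\mid p\mid q\mid q\wedge\varphi\mid P\wedge P\mid P\vee P\mid\Diamond P\mid\Box P,\\
D&::=\neg p\mid P\wedge D\mid\Diamond D,\\
\varphi&::=P\mid D\mid\neg q\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Box\varphi.
\end{aligned}$$
Each input comes with a fixed parsing. An occurrence formed by the clause $q\wedge\varphi$ is a *guard*. The connectives $\wedge,\vee,\Box$ of the last line are *Skeleton* connectives. In a formula $D$, the final $\neg p$ is its *head*, and the formulas $P$ conjoined on the way to it are its *side formulas*. The input is *analytic* if the clause $\Box P$ is not used.

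A *$D$-path* in a model is an $R$-path with one step for each diamond above the head of $D$, along which each side formula is true at its place. Thus $D$, with head $\neg p$, is false at $u$ exactly when $p$ holds at the end of every $D$-path from $u$.

The formulas without guard variables are the *regular* formulas of Goranko and Vakarelov [11]. In such a formula, $p$ *depends on* $p'$ if $p'$ occurs in a side formula of some $D$ with head $\neg p$. A regular formula is *inductive* if dependency is acyclic. The analytic inductive formulas of [6] are analytic and inductive in our sense after the usual preprocessing: pass to negation normal form, distribute, reorder conjuncts, and replace some variables by their negations.

Guards admit many further axioms. Those of Löb and Grzegorczyk take the analytic forms
$$\Box\neg q\vee\Diamond(q\wedge\Box\neg q),\qquad \neg q\vee\Diamond\big(q\wedge\Box(q\vee\Box\neg q)\big).$$
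Subframe logics [19] are axiomatized by formulas $\neg q\vee A^q$. Here $A$ is arbitrary, $q$ is fresh, and $A^q$ replaces $\Diamond$ by $\Diamond(q\wedge\cdot)$ and $\Box$ by $\Box(\neg q\vee\cdot)$. All these formulas are analytic and quasi-regular: declare every variable a guard variable.

**Theorem 2.3.**

1. (Goranko and Vakarelov [11]) *If $\Psi$ is a set of inductive formulas, then its frames form an elementary class whose logic is $K+\Psi$.*
2. (Fine [8]) *Every elementarily determined logic is canonical, and hence strongly complete.*

## 3. The algorithm UNFOLD

Let $\varphi$ be quasi-regular. Steps (i)–(iii) define a candidate output for each $n\ge0$, and step (iv) selects one.

**(i) Skeleton part.** A *state* consists of relational atoms forming a tree with root $x$, labelled occurrences of subformulas of $\varphi$, and some marks. The initial state contains only $x:\varphi$. The *Skeleton moves* apply to Skeleton connectives:

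- for $y:\psi\vee\psi'$, add $y:\psi$ and $y:\psi'$;
- for $y:\Box\psi$, add $yRz$ and $z:\psi$, with $z$ fresh;
- for $y:\psi\wedge\psi'$, branch, adding $y:\psi$ on one side and $y:\psi'$ on the other.

A *question* of a state is a pair $(g,z)$, where $g=q\wedge\psi$ is a guard of $\varphi$ and $z:\neg q$ is in the state. To *answer* it, branch: on one side *mark* $(g,z)$, and on the other add $z:\psi$. Nothing is deleted, and no item is processed twice on a branch.

Let $\mathcal B_0$ consist of the states reached by exhausting the Skeleton moves. To obtain $\mathcal B_{n+1}$, take each $\beta\in\mathcal B_n$, answer the unanswered questions of $\beta$, and then exhaust the Skeleton moves. Each $\mathcal B_n$ is finite.

**(ii) Unfolding.** Take fresh variables $s_g$ for the guards $g$, and $p^0,p^1,\dots$ for each ordinary $p$. Obtain $P^j$ from $P$ by replacing each outermost guard $g$ by $s_g$, and each remaining ordinary $p$ by $p^j$. Obtain $D^j$ from $D$ by replacing its head $\neg p$ by $\neg p^j$, and each side formula $P$ by $P^{j+1}$.

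For $\beta\in\mathcal B_n$ and a label $y$ of $\beta$, let $E_y(\beta,n)$ consist of:

- $P^0$, for $y:P$ in $\beta$;
- $D^j$, for $y:D$ in $\beta$ and $j<n$;
- $\neg q$, for $y:\neg q$ in $\beta$;
- $\neg s_g$, for $(g,y)$ marked in $\beta$.

Starting from the leaves of the tree of labels, put
$$\chi_y=\bigvee E_y(\beta,n)\vee\bigvee_{yRz\in\beta}\Box\chi_z,\qquad \varphi_{\beta,n}=\chi_x,\qquad \varphi_n=\bigwedge_{\beta\in\mathcal B_n}\varphi_{\beta,n}.$$
Regard all variables of $\varphi_n$ as ordinary. A variable with index $j$ depends only on variables with index $j+1$ and on the $q$ and $s_g$, which depend on nothing. So $\varphi_n$ is inductive.

**(iii) Reading off the rules.** Fix $\beta\in\mathcal B_n$. We define $T_j$ and $H_j$ by downward recursion on $j\le n$. The formula $T_j(P,u)$ is the standard translation of $P^j$ at $u$, with the replacements
$$\begin{aligned}
q(v)&\mapsto\bigvee\{v=z: z:\neg q\text{ is in }\beta\},\\
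s_g(v)&\mapsto\bigvee\{v=z:(g,z)\text{ is marked in }\beta\},\\
p^n(v)&\mapsto\bot,\\
p^j(v)&\mapsto\bigvee\{H_{j+1}(D,y,v): y:D\text{ is in }\beta\text{ and has head }\neg p\}\quad(j<n).
\end{aligned}\tag{1}$$
The formulas $H_j$ describe paths:
$$\begin{aligned}
H_j(\neg p,u,v)&=(u=v),\\
H_j(P\wedge D,u,v)&=T_j(P,u)\wedge H_j(D,u,v),\\
H_j(\Diamond D,u,v)&=\exists w\,(uRw\wedge H_j(D,w,v)).
\end{aligned}$$
Let $\bar y$ list the labels of $\beta$, and let $\mathcal R_\beta$ be the conjunction of its relational atoms. Put
$$\gamma_{\beta,n}=\forall\bar y\Big(\mathcal R_\beta\to\bigvee_{y:P\in\beta}T_0(P,y)\Big),\qquad \mathcal A_n=\{\gamma_{\beta,n}:\beta\in\mathcal B_n\}.$$
These are frame axioms. If $\varphi$ is analytic, their consequents have no universal quantifiers, so their rules are geometric.

**(iv) Stopping test.** If $\varphi$ is inductive, let $n$ be its number of variables. Otherwise enumerate the Hilbert-style theorems of $K+\varphi$. At stage $m$, check whether some $\varphi_n$ with $n\le m$ is among the first $m$ theorems, and stop if so.

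**(v) Output.** Return $\mathcal A_n$, its systems of rules, and the derivation of $\vdash x:\varphi$ constructed in Proposition 5.5.

## 4. Examples

**A non-analytic axiom.** For $\neg p\vee\Box\Box\Diamond\Box\Diamond p$ we have $n=1$. The output is the universal closure of
$$xRy_1\wedge y_1Ry_2\to\exists y_3\big(y_2Ry_3\wedge\forall y_4(y_3Ry_4\to\exists y_5(y_4Ry_5\wedge x=y_5))\big).$$
This agrees with the computation for this example in [6].

**A cyclic axiom.** Let $\varphi$ be the negation normal form of
$$(\Box r\to\Box\Box r)\wedge\big(\Diamond p\wedge\Box(p\to\Box p)\to\Box p\big).$$
The second conjunct gives a state containing
$$xRy,\quad xRz,\quad y:\neg p,\quad x:\Diamond(p\wedge\Diamond\neg p),\quad z:p,$$
in which $p$ depends on itself. After simplification, $\mathcal A_2$ gives the transitivity rule and
$$\frac{y=z,\ xRy,\ xRz,\ \Gamma\vdash\Delta\qquad yRz,\ xRy,\ xRz,\ \Gamma\vdash\Delta}{xRy,\ xRz,\ \Gamma\vdash\Delta}.$$
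Substituting $p\wedge\Box p$ for $p$ shows that $K+\varphi$ contains $K4+(\Diamond(p\wedge\Box p)\to\Box p)$. The latter logic is complete for the frames of $\mathcal A_2$. By Lemma 5.2 below it contains $\varphi_2$, so UNFOLD halts.

This input has no *local* first-order correspondent. It is valid at a root that sees all points of a finite directed cycle. In a nonprincipal ultraproduct of these frames, with growing cycles, it fails at the root when $p$ is the forward orbit of one successor. Hence it is not locally equivalent to an inductive formula, and local correspondence algorithms such as SQEMA [5] fail on it.

**A guarded axiom.** For Löb's axiom $\Box\neg q\vee\Diamond(q\wedge\Box\neg q)$, the states are chains. The set $\mathcal A_n$ amounts to
$$xRy_1R\cdots Ry_m\to xRy_m\quad(1\le m\le n),\qquad xRy_1R\cdots Ry_{n+1}\to\bot.$$
Löb's axiom has frames of every finite height, so the stopping test never succeeds.

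## 5. Soundness and termination of UNFOLD

### 5.1 Termination

If the stopping test never succeeds, all finite unfoldings can be refuted. We use strong completeness to combine these refutations into a refutation of $\varphi$. In the limit, guard variables are interpreted by unions and ordinary variables by intersections.

**Proposition 5.1.** *If a strongly complete logic $L$ contains a quasi-regular formula $\varphi$, then it contains some $\varphi_n$.*

*Proof.* Suppose that no $\varphi_n$ is in $L$. Take a fresh variable $i_y$ for each label $y$. For $\beta\in\mathcal B_n$ put
$$\Sigma(\beta,n)=\{i_y\to\Diamond i_z: yRz\in\beta\}\cup\{i_y\to\neg e: y\text{ a label of }\beta,\ e\in E_y(\beta,n)\}.$$
Call $(\beta,n)$ *realizable* if some model on a frame for $L$ makes $\Sigma(\beta,n)$ true everywhere and $i_x$ true somewhere.

For each $n$, some $\varphi_{\beta,n}$ lies outside $L$, and so is refuted on a frame for $L$. Interpreting each $i_y$ as $\neg\chi_y$ shows that $(\beta,n)$ is realizable. If $\beta'\in\mathcal B_{n+1}$ arises from $\beta\in\mathcal B_n$, then $\Sigma(\beta,n)\subseteq\Sigma(\beta',n+1)$, so realizability passes to predecessors. König's lemma gives a branch $\beta_0,\beta_1,\dots$ with every $(\beta_n,n)$ realizable. In its union $\beta_\omega$, every Skeleton formula is decomposed and every question is answered.

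Let $\Sigma=\bigcup_n\Sigma(\beta_n,n)$. The set
$$\{i_x\}\cup\{\Box^m\sigma:\sigma\in\Sigma,\ m\ge0\}$$
is finitely satisfiable on frames for $L$, hence $L$-consistent. By strong completeness it holds at a point $w$ of a model on a frame for $L$. Pass to the submodel $(\mathcal F,V)$ generated by $w$. Then $\mathcal F$ validates $L$, the set $\Sigma$ holds everywhere, and $w\in V(i_x)$.

Define a valuation of the variables of $\varphi$ by
$$V^*(q)=\bigcup\{V(i_z): z:\neg q\text{ is in }\beta_\omega\},\qquad V^*(p)=\bigcap_{j\ge0}V(p^j).$$
By $\Sigma$ we have $V^*(q)\subseteq V(q)$.

*Claim. If $y:\psi$ is in $\beta_\omega$, then under $V^*$ the formula $\psi$ is false throughout $V(i_y)$.*

We use induction on $\psi$, for all $y$ at once. For $\neg q$, the claim holds by the definition of $V^*$. For Skeleton conjunctions and disjunctions, it follows directly from the induction hypothesis. For a Skeleton formula $\Box\psi'$, there is $z$ with $yRz$ and $z:\psi'$ in $\beta_\omega$, and we use $i_y\to\Diamond i_z$.

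It remains to treat $\psi$ of the form $P$ or $D$. Let $g=q\wedge\psi'$ be a guard in $\psi$, and suppose that $g$ is true at $v$ under $V^*$. Then $v\in V(i_z)$ for some $z:\neg q$ in $\beta_\omega$. The question $(g,z)$ was not answered by adding $z:\psi'$, since the induction hypothesis would then make $\psi'$ false at $v$. So it was marked, and $v\in V(s_g)$ by $\Sigma$.

Thus the $V^*$-extensions of $g$, $q$ and $p$ are contained in $V(s_g)$, $V(q)$ and $V(p^j)$ respectively. Let $P$ be $\psi$ itself in the first case, or a side formula of $\psi$ in the second. Since $P^j$ is positive, monotonicity gives
$$[\![P]\!]_{V^*}\subseteq[\![P^j]\!]_V\qquad\text{for every }j.\tag{2}$$

If $\psi=P$, the claim follows from (2) and $i_y\to\neg P^0$.

Let $\psi=D$ have head $\neg p$, and suppose that it is true under $V^*$ at some $u\in V(i_y)$. Then a $D$-path from $u$ ends at a point $v\notin V^*(p)$. Choose $j$ with $v\notin V(p^j)$. By (2) at $j+1$, this path is a $D^j$-path under $V$. So $D^j$ is true at $u$ under $V$. But $i_y\to\neg D^j$ belongs to $\Sigma(\beta_n,n)$ for all large $n$. This contradiction proves the claim.

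Applied to $x:\varphi$, the claim shows that $\varphi$ fails on $\mathcal F$, contradicting $\varphi\in L$. ∎

### 5.2 Soundness

**Lemma 5.2.** *A frame validates $\varphi_n$ if and only if it satisfies $\mathcal A_n$. Hence $\mathrm{G3K}+\mathcal A_n$ is a calculus for $K+\varphi_n$.*

*Proof.* The formula $\varphi_{\beta,n}$ is refutable on a frame exactly when there are an assignment $a$ satisfying $\mathcal R_\beta$ and a valuation that falsifies every member of $E_y(\beta,n)$ at $a(y)$, for every $y$.

Fix such an assignment $a$. Let $V_a$ interpret each variable by the set that its replacement in (1) defines under $a$. Then $T_j(P,\cdot)$ defines the $V_a$-extension of $P^j$, and $H_{j+1}(D,u,v)$ says that a $D^j$-path leads from $u$ to $v$. So $V_a$ falsifies the members $\neg q$, $\neg s_g$ and $D^j$ of each $E_y(\beta,n)$ at $a(y)$.

Moreover, $V_a$ is contained in every valuation with this property. This is clear for $q$, $s_g$ and $p^n$. It follows for $p^j$ by downward induction, because the side formulas of $D^j$ are positive and involve only variables already treated.

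The remaining members $P^0$ are positive. They can therefore be falsified together with the others exactly when $V_a$ falsifies them, that is, when the consequent of $\gamma_{\beta,n}$ fails under $a$. This proves the first assertion. The second follows from Theorems 2.1 and 2.3(1). ∎

The next lemma justifies skipping the search on inductive inputs.

**Lemma 5.3.** *If $\varphi$ is inductive and has $n$ variables, then $\varphi_n\in K+\varphi$.*

*Proof.* Suppose that a frame violates $\gamma_{\beta,n}$ under $a$. Consider the operator on valuations that assigns to $p$ the endpoints of all $D$-paths from $a(y)$, for $y:D$ in $\beta$ with head $\neg p$. The valuations $p\mapsto V_a(p^j)$, for $j=n,\dots,0$, are its successive iterates from the empty valuation.

The value of the operator at $p$ is determined by the variables on which $p$ depends. Since dependency is acyclic, the $n$-th iterate $V(p)=V_a(p^0)$ is a fixed point. So $V$ falsifies each $y:D$ of $\beta$ at $a(y)$. It also falsifies each $y:P$, since the consequent of $\gamma_{\beta,n}$ fails. By induction along the Skeleton, $\varphi$ is false at $a(x)$.

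Hence every frame for $\varphi$ satisfies $\mathcal A_n$ and validates $\varphi_n$. Theorem 2.3(1) gives the conclusion. ∎

We now construct the derivation. A node of a partial derivation *contains* a state if it has the atoms of the state on the left and its formulas on the right. We allow a substitution of labels for labels, and suppress it in the notation.

A leaf is *pending* for a state if it has $z:\psi$ on the right for some question $(q\wedge\psi,z)$ marked in that state. A node is *settled* for a state if it can be expanded to a finite partial derivation whose open leaves are all pending for that state.

**Lemma 5.4.** *A node containing $\beta\in\mathcal B_n$ is settled for $\beta$ in each of the following cases:*

1. *it supports $T_j(P,u)$ and has $u:P$ on the right;*
2. *it supports $H_j(D,u,v)$ and has $u:D$ and $v:p$ on the right, where $\neg p$ is the head of $D$.*

*Proof.* We use downward induction on $j$. For each $j$ we prove item 1 by induction on $P$, and then item 2 by induction on $D$.

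*Item 1.* The case $\top$ is immediate, and $\bot$ is never supported. For $P\wedge P'$ and $P\vee P'$, apply the right rule and the induction hypothesis. The other cases are as follows.

- For $\Diamond P'$, the node supports $uRl$ and $T_j(P',l)$ for some label $l$. Apply $\Diamond_R$ with $l$.
- For $\Box P'$, apply $\Box_R$ to obtain $uRl$ and $l:P'$. Then apply, at $l$, the main rule of the supported universal formula. Each premise supports $T_j(P',l)$.
- For $q$, the node supports $u=z$ for some $z:\neg q$ in $\beta$, so it is derivable.
- For a guard $g=q\wedge\psi$, the node supports $u=z$ for some marked $(g,z)$. Apply $\wedge_R$. The first premise is derivable because $z:\neg q$ is in $\beta$. The second is pending.
- For $p$, we must have $j<n$, and the node supports $H_{j+1}(D,y,u)$ for some $y:D$ in $\beta$ with head $\neg p$. Use item 2 at $j+1$.

*Item 2.* For $\neg p$, the node supports $u=v$, so it is derivable. For $P\wedge D'$, apply $\wedge_R$, and use item 1 on the first premise and the induction hypothesis on the second. For $\Diamond D'$, apply $\Diamond_R$ with the supported witness. ∎

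**Proposition 5.5.** *For every $n$, one can compute a cut-free derivation of $\vdash x:\varphi$ in $\mathrm{G3K}+\mathcal A_n$.*

*Proof.* Consider the finite tree of states leading from the initial state to $\mathcal B_n$. We show, by induction from its leaves, that every node containing a state $\sigma$ of this tree is settled for $\sigma$.

If $\sigma\in\mathcal B_n$, apply the main rule of $\gamma_{\sigma,n}$. Each premise supports $T_0(P,y)$ for some $y:P$ in $\sigma$, so Lemma 5.4 applies.

If a Skeleton move is made at $\sigma$, apply the corresponding rule $\vee_R$, $\Box_R$ or $\wedge_R$, and use the induction hypothesis. The marks do not change.

Suppose that the question $(q\wedge\psi,z)$ is answered at $\sigma$. Let $\sigma'$ be the child that marks it, and $\sigma''$ the child that adds $z:\psi$. Our node contains $\sigma'$, so expand it by the induction hypothesis for $\sigma'$. Each open leaf is either pending for $\sigma$ or has $z:\psi$ on the right. In the latter case it contains $\sigma''$, because sequents grow upwards. Expand it by the induction hypothesis for $\sigma''$, whose marks are those of $\sigma$.

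The initial state has no marks, so its expansion has no open leaves. All steps are effective. ∎

**Theorem 5.6.** *Let $\varphi$ be quasi-regular and let $L=K+\varphi$. The following are equivalent:*

- *(a) UNFOLD halts on $\varphi$;*
- *(b) $L$ has a relational calculus, with finitely or infinitely many systems of rules;*
- *(c) $L$ is axiomatizable by inductive formulas;*
- *(d) $L$ is elementarily determined;*
- *(e) $L$ is canonical;*
- *(f) $L$ is strongly complete.*

*If UNFOLD returns $\mathcal A_n$, then $\bigwedge\mathcal A_n$ is a correspondent of $\varphi$, the calculus $\mathrm{G3K}+\mathcal A_n$ derives exactly $L$, and the returned derivation is cut-free. If $\varphi$ is analytic, all returned rules are geometric.*

*Proof.* Suppose that UNFOLD returns $\mathcal A_n$. Then $\varphi_n\in L$, by the stopping test or by Lemma 5.3. Conversely, $\varphi\in K+\varphi_n$ by Proposition 5.5 and Lemma 5.2. So $L=K+\varphi_n$. Together with Lemma 5.2 and step (iii), this gives the final assertions, and shows that (a) implies (b) and (c).

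Each of (b) and (c) implies (d), by Theorems 2.1 and 2.3(1) respectively. Theorem 2.3(2) gives (d) ⇒ (e) ⇒ (f). Proposition 5.1 gives (f) ⇒ (a). ∎

For a definite analytic inductive input, there is no search and only one state in $\mathcal B_n$. The derivation consists of the Skeleton part, one geometric rule, and the part built in Lemma 5.4. This recovers the conclusion of the main theorem of [6].

**Corollary 5.7.** *Conditions (b)–(f) are equivalent for every logic $L$ axiomatized by a possibly infinite set of quasi-regular formulas.*

*Proof.* Assume (f). By Proposition 5.1, each axiom $\varphi$ can be replaced by some $\varphi_n\in L$, which gives (c). By Lemma 5.2 and Theorems 2.1 and 2.3(1), the union of the corresponding sets $\mathcal A_n$ gives (b). The other implications are as before. ∎

### 5.3 The search is unavoidable

**Proposition 5.8.** *The set of regular formulas satisfying the conditions of Theorem 5.6 is $\Sigma^0_1$-complete.*

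*Proof.* The set is recursively enumerable by (a). We reduce to it the problem whether a finite set of tiles fails to tile $\mathbb N^2$, which is $\Sigma^0_1$-complete [1].

Number the tiles $4,\dots,m$. For $0\le k\le m$, put
$$t_k=\Diamond(\Diamond^k\top\wedge\Box^{k+1}\bot)\wedge\Diamond^{m+2}\top.$$
For $1\le k\le m$, put $\langle k\rangle A=\Diamond(t_k\wedge\Diamond(t_0\wedge A))$, with dual $[k]$. In any frame, these modalities correspond to first-order definable relations $R_k$ on the points satisfying $t_0$.

Every structure $(X,R_1,\dots,R_m)$ arises in this way. Subdivide each edge by a new point. Add a chain $c_mR\cdots Rc_0$ and a reflexive point $c$. Let the points of $X$ see $c_0$ and $c$, and let each point subdividing an $R_k$-edge see $c_k$ and $c$. Then $t_0$ holds exactly on $X$, and $t_k$, for $k\ge1$, holds exactly at the points subdividing $R_k$-edges.

Let $\sigma$ be the conjunction of:

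- $\langle k\rangle\top$ and $\langle k\rangle p\to[k]p$, for $k=1,2$;
- $\langle1\rangle\langle2\rangle p\to\langle2\rangle\langle1\rangle p$;
- a variable-free formula saying that exactly one tile formula $\langle k\rangle\top$, with $k\ge4$, holds, and that the tiles at the $R_1$- and $R_2$-successors match it.

Let $\lambda=[3]([3]r\to r)\to[3]r$ and $\varphi=t_0\to(\sigma\wedge\lambda)$. In negation normal form, $t_0\to\sigma$ is inductive and $\varphi$ is regular.

On a frame for $t_0\to\sigma$, the relations $R_1,R_2$ are commuting total functions, so any point satisfying $t_0$ yields a tiling. If there is no tiling, Theorem 2.3(1) therefore gives $\neg t_0\in K+\varphi$. Then $K+\varphi=K+\neg t_0$, and (c) holds.

If there is a tiling, take the tiled grid and let $R_3$ be a strict linear order on $l$ of its points. The associated frame $\mathcal F_l$ validates $\varphi$. A nonprincipal ultraproduct of the $\mathcal F_l$ has an infinite ascending $R_3$-chain. Making $r$ false exactly on that chain refutes $\varphi$. So $\varphi$ has no correspondent, and (a) fails. ∎

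## 6. Extending the construction beyond inductive logics

Call a formula *good* if it is built by $\wedge,\vee,\Box$ from $\Box$-free formulas in negation normal form. These are the formulas all of whose branches are good in the sense of [6]. No condition is placed on the signs of variables, so they need not be quasi-regular.

Let $\varphi$ be good. Apply the Skeleton moves down to its $\Box$-free constituents $\delta$, and let $\beta$ be a resulting state. A *closing diagram* for $\beta$ is a finite frame $G$, with a map $d$ from the labels of $\beta$ to $G$, such that every valuation on $G$ makes some constituent $y:\delta$ of $\beta$ true at $d(y)$. This property is decidable. Let $\mathcal G_n$ contain, for each $\beta$, the geometric axiom
$$\forall\bar y\Big(\mathcal R_\beta\to\bigvee_{(G,d)}\exists(v_s)_{s\in G}\big(\bigwedge_{sRt\text{ in }G}v_sRv_t\wedge\bigwedge_y y=v_{d(y)}\big)\Big),$$
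where $(G,d)$ ranges, up to isomorphism, over the closing diagrams with at most $n$ points.

**Theorem 6.1.** *Let $\varphi$ be good.*

1. *For each $n$, one can compute a cut-free derivation of $\vdash x:\varphi$ in $\mathrm{G3K}+\mathcal G_n$, with one application of an added rule on each branch.*
2. *If $K+\varphi$ is elementarily determined, in particular if it has any relational calculus, then $\mathrm{G3K}+\mathcal G_n$ is a calculus for it for all large $n$.*
3. *If $\varphi$ has a correspondent, then $\bigwedge\mathcal G_n$ is one for all large $n$.*

*Proof.* For item 1, decompose the Skeleton and apply the rule of each state. In the premise for $(G,d)$, every label is equated with exactly one $v_s$. Saturate this premise under the equality rules and the right rules for the constituents $\delta$ and their subformulas. This terminates, as no new labels are introduced.

Suppose that a saturated leaf is not initial. Make a variable $r$ true at $s\in G$ exactly when $v_s:r$ is on the left. By induction, each of these subformulas that is on the right is false at the point named by its label. This contradicts the fact that $(G,d)$ is closing.

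For the other items, let $\mathcal F$ validate $\varphi$, and let $a$ satisfy $\mathcal R_\beta$ in $\mathcal F$. For a finite induced subframe $G$ containing the range of $a$, let $O_G$ be the set of valuations on $\mathcal F$ whose restriction to $G$ makes some $y:\delta$ of $\beta$ true at $a(y)$. The sets $O_G$ are open in the product topology, and they increase with $G$.

They also cover all valuations. Indeed, every valuation makes some $y:\delta$ true in $\mathcal F$, since otherwise $\varphi$ would fail at $a(x)$, and a true $\Box$-free formula needs only finitely many witnesses. By topological compactness, one $O_G$ contains all valuations. So $(G,a)$ is closing, and $a$ satisfies the consequent for some $n$.

By first-order compactness, on any elementary class of frames validating $\varphi$, a single $n$ works for all frames, states and assignments. The class then satisfies $\mathcal G_n$ for all large $n$. Conversely, every frame for $\mathcal G_n$ validates $\varphi$, by item 1. Apply this to a class determining $K+\varphi$ and use Theorem 2.1 to obtain item 2. Apply it to the class of all frames for $\varphi$ to obtain item 3. ∎

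The following example combines the colouring axioms of Hughes [13] with the idea of Katětov's theorem [14] that a function without fixed points can be coloured with boundedly many colours.

**Proposition 6.2.** *Let $c$ range over the four formulas $\pm r_1\wedge\pm r_2$, and let $\theta$ be the negation normal form of*
$$\Box(\Diamond r\to\Box r)\wedge\Big((\Diamond r\to\Box r)\vee\bigvee_c\Diamond(c\wedge\Diamond c)\Big).$$
*Then $\theta$ is good and $K+\theta$ is elementarily determined, but no set of inductive formulas axiomatizes $K+\theta$.*

*Proof.* The formula is good because $\Diamond r\to\Box r$ becomes $\Box\neg r\vee\Box r$. Consider two frame conditions:

- every point with a predecessor has at most one successor;
- every point with two distinct successors has a reflexive successor.

Frames satisfying both validate $\theta$. To prove elementary determination, we show that the canonical frame of $K+\theta$ satisfies both. The first follows from the Sahlqvist conjunct. So $R$ is a partial function $f$ on the set $W'$ of points having a predecessor.

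Suppose that $w$ has two successors and no reflexive successor. Each successor contains a formula of the form $A\wedge\neg\Diamond A$. By compactness, finitely many formulas $A_1,\dots,A_m$ suffice. Let $\iota(u)<2^m$ encode their truth values at $u$.

Call $u\in W'$ *rising* if $fu$ is defined and $\iota(u)<\iota(fu)$. Let $\ell(u)$ be the largest $k$ for which the sequence $\iota(u),\dots,\iota(f^ku)$ is defined and strictly monotone. Since $\ell(u)<2^m$, the properties "$u$ is rising" and "$\ell(u)$ is odd" are expressed on $W'$ by modal formulas $B_1$ and $B_2$.

If $wRu$ and $fu$ is defined, then $\iota(u)\ne\iota(fu)$. Either $\ell(u)=\ell(fu)+1$, or the sequence changes direction at $fu$, so that exactly one of $u,fu$ is rising. In both cases $u$ and $fu$ disagree on $B_1$ or $B_2$. Substitute $B_1,B_2$ for $r_1,r_2$, and a formula separating two successors of $w$ for $r$. This instance of $\theta$ is false at $w$, a contradiction.

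For the last assertion, take the frame $\mathbb Z\cup\{w\}$ with $wRk$ and $kR(k+1)$ for all integers $k$. The finite and cofinite sets are closed under Boolean operations, $R$-images and $R$-preimages. Under any valuation in these sets, some two consecutive integers satisfy the same $c$, so $\theta$ holds everywhere. Hence all theorems of $K+\theta$ hold under these valuations.

An inductive formula with $n$ variables that fails on this frame violates its $\mathcal A_n$. By the proof of Lemma 5.3, it then fails under a valuation $p\mapsto V_a(p^0)$. These sets are built from singletons by the operations just listed, so they are finite or cofinite. Thus every inductive theorem of $K+\theta$ is valid on the frame. But $\theta$ fails at $w$ when $r$ and $r_1$ denote the even integers. ∎

So Theorem 6.1 yields geometric rules for a logic outside the reach of every procedure confined to inductive axioms. The example also shows that the implication (e) ⇒ (c) of Theorem 5.6 fails for good formulas in general.

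## 7. Conclusions and future work

**Main contributions.** For quasi-regular axioms, we have replaced the sufficient syntactic condition of [6] by a necessary and sufficient one: UNFOLD generates rules exactly when the logic is canonical. For good axioms, we have given a computable sequence of finite sets of geometric rules that captures the logic from some point on, whenever any relational calculus does.

**Related work.** The closest rule-generation results are [6] and [12] for analytic inductive axioms, [17] for Sahlqvist axioms, and [7] for inductive axioms. The display calculi of [7, 12] also cover nonclassical bases, which we do not treat. The layered shape of our derivations comes from [6]. Regular formulas and their fixed-point correspondents come from [11], and Lemmas 5.2 and 5.3 use the standard method of minimal valuations.

For subframe logics, the equivalence of (d)–(f) is due to Fine [9] in the transitive case and to Wolter [19] in general. Corollary 5.7 contains this equivalence. For arbitrary logics, canonicity does not imply elementary determination [10], and canonicity in the countable language does not imply canonicity [15]. Corollary 5.7 gives both implications for quasi-regular axiomatizations.

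The use of infinitely many variables in Proposition 5.1 generalizes the familiar proof that Löb's logic is not strongly complete [2]. Ciabattoni, Galatos and Terui [4] prove an analogous theorem for substructural rules, relating acyclicity to closure under completions. Proposition 5.8 is in the tradition of Chagrova's undecidability theorem [3].

**Future prospects.** We have no stopping test for the construction of Section 6. Our proofs do not use SCAN, and they do not settle the conjecture of [6] that SCAN itself succeeds on all inductive formulas.

## References

1. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.
2. G. Boolos. *The Logic of Provability*. Cambridge University Press, 1993.
3. L. A. Chagrova. An undecidable problem in correspondence theory. *J. Symb. Log.* 56, 1991.
4. A. Ciabattoni, N. Galatos, K. Terui. Algebraic proof theory for substructural logics: cut-elimination and completions. *Ann. Pure Appl. Logic* 163, 2012.
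5. W. Conradie, V. Goranko, D. Vakarelov. Algorithmic correspondence and completeness in modal logic. I. The core algorithm SQEMA. *Log. Methods Comput. Sci.* 2, 2006.
6. A. De Domenico, G. Greco, A. Palmigiano. Algorithmic correspondence and analytic rules. arXiv:2203.14147.
7. A. De Domenico, G. Greco, A. Palmigiano. Inception display calculi. arXiv:2605.17175, 2026.
8. K. Fine. Some connections between elementary and modal logic. In *Proc. Third Scandinavian Logic Symposium*, North-Holland, 1975.
9. K. Fine. Logics containing K4. Part II. *J. Symb. Log.* 50, 1985.
10. R. Goldblatt, I. Hodkinson, Y. Venema. Erdős graphs resolve Fine's canonicity problem. *Bull. Symb. Log.* 10, 2004.
11. V. Goranko, D. Vakarelov. Elementary canonical formulae: extending Sahlqvist's theorem. *Ann. Pure Appl. Logic* 141, 2006.
12. G. Greco, M. Ma, A. Palmigiano, A. Tzimoulis, Z. Zhao. Unified correspondence as a proof-theoretic tool. *J. Logic Comput.* 28, 2018.
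13. G. E. Hughes. Every world can see a reflexive world. *Studia Logica* 49, 1990.
14. M. Katětov. A theorem on mappings. *Comment. Math. Univ. Carolin.* 8, 1967.
15. M. Nedeljković. Countable canonicity does not imply total canonicity. arXiv:2612.20181, 2026.
16. S. Negri. Proof analysis in modal logic. *J. Philos. Logic* 34, 2005.
17. S. Negri. Proof analysis beyond geometric theories: from rule systems to systems of rules. *J. Logic Comput.* 26, 2016.
18. S. Negri, J. von Plato. *Proof Analysis*. Cambridge University Press, 2011.
19. F. Wolter. The structure of lattices of subframe logics. *Ann. Pure Appl. Logic* 86, 1997.
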